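# Gain control past the A-current switch: periodic inhibition raises low firing rates to a power in model neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwyn, Slabe, Travers and Terman found that A-type potassium current switches periodic inhibition from divisive to subtractive. Their analysis replaces the slow inactivation variable by its average. We ask what inhibition does when this variable is allowed to fluctuate with the Poisson excitation.

In their fast-voltage threshold model, with the averaging removed, the subtractive regime is a cascade of power laws. There are conductances $g_1<g_2<\cdots$ such that, between $g_{k-1}$ and $g_k$, the output rate is of order $r^k$ as the input rate $r$ tends to zero. Just past the switch, inhibition therefore squares low firing rates, up to a constant factor. A stationary inhibitory train moves these steps if and only if its pauses are bounded. In the limit of slow inactivation, we determine the logarithm of the output rate below the averaged threshold, uniformly down to $r=0$. We also find the limiting input/output curve at the switch, which is given by a Dickman-type distribution.

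Two further results concern the differential equations themselves. In the full one-compartment model, on finite trials, every integer exponent $k\ge2$ occurs between single-input firing and silence. For any smooth conductance-based model satisfying three stability and nondegeneracy conditions, the same type of distribution governs the switch in the slow limit, with a square-root onset. We have not verified those conditions at the published parameter values.

## Author summary

Inhibition is usually described as dividing a neuron's output or subtracting from it. We study a model in which a potassium current was thought to choose between these two operations. Each excitatory input weakens this current for a while, so a chance cluster of inputs can get through when a single input cannot. Rhythmic inhibition increases the number of inputs that the cluster must contain. At low rates, this amounts to raising the firing rate to a power.

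## Introduction

Divisive inhibition rescales the input/output curve of a neuron, and subtractive inhibition removes its responses to weak input [1]. Goldwyn et al. [2] showed that a single intrinsic current, the A-type potassium current $I_A$, can select between these behaviors. Their model neuron receives Poisson excitation and periodic inhibition. Inhibition raises the inactivation variable $b$, making more $I_A$ available, and excitation lowers it. After replacing $b$ by its average, they obtain a critical conductance. Above it, the cell is silent until the input rate reaches a threshold $\Gamma$.

The average is taken over very few inputs, however. The inactivation time constant is 150 ms, so at 20 Hz the variable $b$ remembers about three excitatory events. The approximation is weakest at low rates, where division and subtraction are told apart. What operation does inhibition perform past the switch if $b$ is not averaged?

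We first answer this for the threshold model underlying the analysis in [2]. The low-rate output is an integer power of the input, and the exponent rises by one at each of infinitely many conductances (Theorem 1). The switch in [2] corresponds to the first of these steps. The threshold $\Gamma$ emerges as the inactivation time $\tau$ tends to infinity, with an exponent proportional to $\tau$ (Theorem 2). Near the switch, one scaling function joins division, the power laws and the threshold-linear curve (Theorem 3).

We then drop the assumption that voltage is fast. We show that all exponents occur on finite trials of the full one-compartment model (Theorem 4). Under explicit nondegeneracy conditions, we derive the scaling function for general conductance-based models (Theorem 5).

## Materials and methods

### One-compartment neuron model

We write $g$ for the maximal A-conductance, $\tau$ for its inactivation time constant, and $r$ for the excitatory rate. The model of [2] is

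$$
\begin{aligned}
C_mV'={}&-g_L(V-V_L)-g_Kn^4(V-V_K)-g\,a^3b\,(V-V_K)\\
&-g_{Na}m_\infty(V)^3(1-n)(V-V_{Na})-g_Es_E(V-V_E)-g_Is_I(V-V_I),\\
\tau b'={}&b_\infty(V)-b .
\end{aligned}\tag{1}
$$

Here $b_\infty(V)=1/(1+e^{(V+70)/6})$ and $V_I<V_K<V_L<V_E<V_{Na}$. The gates $n$ and $a$ relax to smooth, positive sigmoids of $V$. In the reduced version, $a=a_\infty(V)$.

The synaptic variables $s_E$ and $s_I$ are reset to 1 by input events and decay at rates $\beta_E$ and $\beta_I$. Excitatory events form a Poisson process of rate $r$. Periodic inhibition has period $P$, and the *phase* $\varphi\in[0,P)$ is the time since its last event.

### Threshold model

We keep three reductions from [2]. First, $b$ is driven by the instantaneous passive voltage:

$$
\tau b'=f(s_E,s_I)-b,\qquad 
f(s_E,s_I)=b_\infty\!\left(\frac{g_LV_L+g_Es_EV_E+g_Is_IV_I}{g_L+g_Es_E+g_Is_I}\right).
$$

On $[0,1]^2$, the function $f$ is smooth, with $0<f<1$, $\partial f/\partial s_E<0$ and $\partial f/\partial s_I>0$. We use the stationary solution

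$$
b(0)=\frac1\tau\int_{-\infty}^0e^{t/\tau}f(s_E(t),s_I(t))\,dt. \tag{2}
$$

Second, an excitatory event fires the cell when the state lies below the left knee of the $V$-nullcline. Precisely, fix a compact interval in $(V_K,V_{Na})$ containing the knee. We require $V'>0$ throughout this interval when $s_E=1$ and $a=a_\infty(V)$. Solving for $gb$ gives the criterion

$$
gb<W(s_I,n).
$$

The function $W$ is Lipschitz and decreasing in $n$. As a minimum of affine functions of $s_I$ with negative slopes, it is concave and strictly decreasing in $s_I$. We write $W(s)=W(s,0)$.

Third, each spike resets $n$ to a fixed value, from which it decays exponentially to zero.

We average neither $b$ nor $n$. Inhibition may be any stationary point process independent of the excitation, and periodic trains are given a uniform random phase. We assume that $W(s_I(0))>0$ with positive probability, since otherwise the cell never fires.

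The output rate $r_{out}$ is the upper or lower limit, as $T\to\infty$, of the mean spike count in $[0,T]$ divided by $T$. All statements hold for both limits and for any initial $n$.

### Tools

We write $A\asymp B$ when $A/B$ stays between positive constants. Call an excitatory event *eligible* if $gb<W(s_I)$ at its arrival. Only eligible events can fire the cell. We use three facts.

**(F1)** If two input histories agree on $[-L,0]$, their values of $b(0)$ and $s_I(0)$ differ by at most $\omega(L)$, where $\omega(L)\to0$ as $L\to\infty$. This follows from Eq 2.

**(F2)** Suppose $gb<W(s_I)-\eta$ at an event. Then the event fires the cell, or else a spike occurred within a preceding time $L(\eta)$ that does not depend on $\tau$ or $r$. This follows from the decay of $n$.

**(F3)** The mean number of Poisson events with a given property is $r\int p(t)\,dt$, where $p(t)$ is the probability that an event added at time $t$ has the property. This is the Mecke formula [3, Theorem 4.1].

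## Results

### Examples of division, squaring and cubing

Take the values used for the reduced model in [2]: $g_E=3$, $g_I=5$, $P=20$ ms and $\tau=150$ ms. Rough quadrature of the formulas below places the first step at $g\approx29$ mS/cm², close to the switch at 28.85 reported there. The next steps are about 3 mS/cm² apart. Without inhibition, the first step is at $g\approx44$.

At low rates, inhibition thus divides the output for $g$ below about 29. It squares the output between about 29 and 32, and then cubes it. These numbers are illustrative and are not used in the proofs.

### Parameter study: The exponent rises by one at each step

Set $g_0=0$, and for $k\ge1$ define

$$
g_k=\operatorname*{ess\,sup}_{\text{inhibition}}\ \sup_{|\mathcal E|\le k-1}\frac{W(s_I(0))}{b(0)},
$$

where $\mathcal E\subset(-\infty,0)$ is the set of earlier excitatory events. Thus $g<g_k$ means that $k-1$ events can make a further event eligible. Let $g_k^0$ be the same quantity without inhibition.

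We say that inhibition has *unbounded pauses* if, for every $L$, it has positive probability of having no event in $[-L,0]$.

**Theorem 1.** *In the threshold model, for any $\tau>0$ and any stationary inhibition as above:*

*(a) The $g_k$ increase strictly to a finite limit $g_\infty$. If $g<g_\infty$, then $r_{out}>0$ for every $r>0$. If $g\ge g_\infty$, then $r_{out}=0$ for every $r$.*

*(b) If $g_{k-1}<g<g_k$, then $r_{out}\asymp r^k$ as $r\to0$. For all but countably many such $g$, the ratio $r_{out}/r^k$ converges.*

*(c) If inhibition has unbounded pauses, then $g_k=g_k^0$ for all $k\ge1$. Otherwise $g_k<g_k^0$ for all $k\ge1$.*

**Proof of (a):** Given at most $k-1$ events, one of $k$ disjoint intervals of length 2 in $[-2k,0)$ is empty. Add an event at its midpoint. This raises $s_E$ by at least $e^{-\beta_E}(1-e^{-\beta_E})$ for one unit of time, and lowers it nowhere. Hence it lowers $b(0)$ by at least some $c_k>0$ that does not depend on the inputs. Since $b<1$, we get $g_{k+1}\ge g_k/(1-c_k)$. Also $g_1>0$ and $g_k\le W(0)/\min f$.

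If $g\ge g_\infty$, then almost surely no finite excitatory history makes an event eligible. By (F1), no infinite history does either.

Now let $g<g_k$. The value $b(0)$ is continuous in the event times, and additional events only lower it. So for some $\eta>0$, the inequality $gb(0)<W(s_I(0))-\eta$ has positive probability. Facts (F2) and (F3) give $r_{out}>0$.

**Proof of (b):** If $k\ge2$, every history with at most $k-2$ events satisfies

$$
gb(0)-W(s_I(0))\ge(g-g_{k-1})\min f>0 .
$$

By (F1), there is an $L$ such that every eligible event has at least $k-1$ predecessors within time $L$. For $k=1$, take $L=0$.

Add an event at time 0, and fix $L'>L$. The probability of $k$ or more events in $[-L',0)$ is $O(r^k)$. Outside this case, firing requires exactly $k-1$ events in $[-L',0)$, all lying in $[-L,0)$. No event in $[-L'+L,0)$ is then eligible, because each has too few predecessors. Hence $n(0-)$ tends to zero uniformly as $L'\to\infty$. So does the influence on $b(0)$ of events before $-L'$.

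Let $\nu$ be the product of the law of inhibition with Lebesgue measure on ordered $(k-1)$-tuples in $[-L,0)$. Let $Q=W(s_I(0))/b(0)$, computed from these $k-1$ events alone. Applying (F3), then letting $r\to0$ and $L'\to\infty$, gives

$$
\nu(Q>g)\le\liminf_{r\to0}\frac{r_{out}}{r^k}\le\limsup_{r\to0}\frac{r_{out}}{r^k}\le\nu(Q\ge g).
$$

The measure $\nu$ is finite. The left side is positive because $g<g_k$, every tuple with $Q>g$ lies in $[-L,0)$, and $Q$ is continuous in the event times. The two sides differ only at the countably many atoms of $Q$.

**Proof of (c):** Inhibition raises $b$ and lowers $W$, so $g_k\le g_k^0$. After a pause of length $L$, the ratio $W/b$ is within $C\omega(L)$ of its uninhibited value, uniformly in $\mathcal E$. Unbounded pauses therefore give equality. Otherwise $s_I(0)\ge\sigma$ almost surely for some $\sigma>0$, and then $g_k\le g_k^0\,W(\sigma)/W(0)<g_k^0$. ∎

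**The operation performed by inhibition:** Suppose $g$ lies strictly between steps, with exponent $k$ in the inhibited cell and $k^0$ in the uninhibited cell. Write $r_{out}^0$ for the uninhibited rate. Then

$$
r_{out}\asymp\left(r_{out}^0\right)^{k/k^0}\qquad(r\to0).
$$

For periodic inhibition, the power is 2 when $g_1<g<\min(g_2,g_1^0)$. For Poisson inhibition it is always 1, although the gain may be very small.

Exact silence at low rates returns if the excitation is periodic and $g>g_1$. Once its period exceeds the constant $L$ in the proof of (b), no event is eligible.

**The switch can reverse:** For periodic inhibition, $g_k\to g_k^0$ as $g_I\to0$, because $f$ and $W$ converge uniformly. For any $m$, sufficiently weak inhibition therefore gives

$$
g_1<g_1^0<g_2<g_2^0<\cdots<g_m<g_m^0 .
$$

As $g$ increases, the power $k/k^0$ runs through $1,\,2,\,1,\,\tfrac32,\,1,\,\tfrac43,\dots$. Inhibition can become divisive again arbitrarily many times.

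### Analysis of slow inactivation in the threshold model

From now on inhibition is periodic. Put $\sigma_*=e^{-\beta_IP}$ and $W_*=W(\sigma_*)>0$. Let $\bar b$ be the mean of $f(0,s_I)$ over a cycle.

Without excitation, $b$ is a periodic function $b_0(\varphi)$. Its forcing decreases strictly during the cycle, so any interior critical point is a maximum. Its minimum is therefore at the end of the cycle, where $W$ is largest. This gives

$$
g_1=\frac{W_*}{b_{\min}},\qquad 
b_{\min}=\frac{\int_0^Pe^{t/\tau}f(0,e^{-\beta_It})\,dt}{\int_0^Pe^{t/\tau}\,dt}=\bar b+O(1/\tau).
$$

**Inactivation caused by one event:** For a set $\mathcal E$ of excitatory events, let

$$
h_{\mathcal E}(t)=f(0,s_I(t))-f(s_E(t),s_I(t)).
$$

Because the synapse resets,

$$
h_{\mathcal E}=\max_{t_i\in\mathcal E}h_{\{t_i\}},\qquad 0\le h_{\{t_i\}}(t)\le Ce^{-\beta_E(t-t_i)}\quad(t\ge t_i), \tag{3}
$$

and the maximum is attained by the latest event. Let $\kappa(\varphi)=\int_\varphi^\infty h_{\{\varphi\}}(t)\,dt$ be the total effect of one event at phase $\varphi$. We write $\bar\kappa$, $\kappa_{\min}$ and $\kappa_{\max}$ for its mean and extremes.

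By Eq 3, $k-1$ events lower $b$ by at most $(k-1)\kappa_{\max}/\tau$. Events at the best phase, spaced about $\sqrt\tau$ apart, attain this bound asymptotically. For fixed $k$ and $\tau\to\infty$, the steps are thus evenly spaced:

$$
\frac1{g_k}=\frac1{g_1}-\frac{(k-1)\kappa_{\max}}{\tau W_*}+o(1/\tau). \tag{4}
$$

#### Output rate below the averaged threshold

Let $d(r)$ be the stationary mean of $h_{\mathcal E}$. It increases continuously and strictly from 0 to $d_\infty$, the mean of $f(0,s_I)-f(1,s_I)$. Fix $g$ so that

$$
\Delta=\bar b-W_*/g\in(0,d_\infty),
$$

and define $\Gamma$ by $d(\Gamma)=\Delta$. This is the threshold of [2], computed with the exact mean of $b$.

Place an inhibitory event at time 0. For $\ell$ a multiple of $P$, define

$$
X=\int_0^\ell h_{\mathcal E\cap[0,\ell)}(t)\,dt,\qquad \Lambda_{r,\ell}(\theta)=\frac1\ell\log\mathbb E\,e^{\theta X}.
$$

We show below that $\Lambda_r(\theta)=\lim_{\ell\to\infty}\Lambda_{r,\ell}(\theta)$ exists for $\theta\ge0$. Set

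$$
J_r(x)=\sup_{\theta\ge0}\left\{\theta x-\int_0^\theta\Lambda_r(v)\frac{dv}v\right\}.
$$

**Theorem 2.** *In the threshold model with periodic inhibition and $0<\Delta<d_\infty$, let $\tau\to\infty$.*

*(a) If $r>\Gamma$, then $r_{out}$ stays bounded away from zero.*

*(b) If $0<r<\Gamma$, then $0<J_r(\Delta)<\infty$ and*

$$
\log r_{out}=-(1+o(1))\,\tau J_r(\Delta).
$$

*The $o(1)$ is uniform on $0<r\le r_0$, for each $r_0<\Gamma$.*

*(c) The limit $K=\lim_{r\to0}J_r(\Delta)/\log(1/r)$ exists, and $\Delta/\kappa_{\max}\le K<\infty$. The index $k$ with $g_{k-1}\le g<g_k$ satisfies $k/\tau\to K$.*

The proof has four steps.

**Reduction to a tail probability:** Let $D=\tau^{-1}\int_{-\infty}^0e^{t/\tau}h_{\mathcal E}(t)\,dt$. Since $|b'|\le1/\tau$, we have $b=\bar b-D+O(1/\tau)$ throughout $[0,P)$.

Fix a small $\eta>0$ and take $\tau$ large. An event in $[0,P)$ is eligible only if $D>\Delta-\eta$. If $D>\Delta+\eta$, then every event in a fixed short interval before $P$ satisfies $gb<W(s_I)-g\eta/2$. Events in that interval are independent of $D$. By (F2) and (F3),

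$$
c\min(r,1)\,\mathbb P(D>\Delta+\eta)\le r_{out}\le r\,\mathbb P(D>\Delta-\eta), \tag{5}
$$

with $c>0$ independent of $r$ and $\tau$.

**Counting events:** For $0<x<d_\infty$, let $j(x)$ be the least number of events that can make $D>x$. Eq 3 gives $j(x)\ge\tau x/\kappa_{\max}$. A fine grid of events on $[-L\tau,0)$, with $L$ large, gives $j(x)=O(\tau)$. For small $\eta$ and large $\tau$, we claim

$$
e^{-C\tau}\min(r,1)^{j(x+\eta)}\le\mathbb P(D>x)\le e^{C\tau}r^{\,j(x-\eta)}, \tag{6}
$$

with $C$ independent of $r$ and $\tau$.

For the upper bound, events before $-L\tau$ contribute at most $e^{-L}+\kappa_{\max}/\tau<\eta$ to $D$. So at least $j=j(x-\eta)$ events must lie in $[-L\tau,0)$. This has probability at most $(rL\tau)^j/j!\le r^je^{L\tau}$.

For the lower bound, take a set of $j(x+\eta)$ events with $D>x+\eta$, and cut time into cells of length $\eta'$. Require a Poisson event in the cell preceding each occupied cell. Then $s_E$ is everywhere at least $e^{-2\beta_E\eta'}$ times its value for the chosen set. For small $\eta'$ this ensures $D>x$. The requirement has probability at least $(1-e^{-r\eta'})^{j(x+\eta)}$, which proves Eq 6.

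**Independent blocks:** Cut $(-\infty,0)$ into blocks of length $\ell$. Let $X_0,X_1,\dots$ be the independent copies of $X$ computed from the events in each block. By Eq 3, the true integral of $h_{\mathcal E}$ over block $i$ lies in $[X_i,X_i+\kappa_{\max}]$. Write $e_\ell=\kappa_{\max}/\ell$. Then

$$
|D-D_\ell|\le e_\ell+O(\ell/\tau),\qquad D_\ell=\frac1\tau\sum_{i\ge0}e^{-i\ell/\tau}X_i .
$$

The same comparison gives $\Lambda_{r,\ell}\le\Lambda_{r,m\ell}\le\Lambda_{r,\ell}+\theta e_\ell$ for $\theta\ge0$ and every integer $m\ge1$. Hence $\Lambda_r$ exists and obeys these bounds. If $J_{r,\ell}$ is defined from $\Lambda_{r,\ell}$ in place of $\Lambda_r$, then

$$
J_{r,\ell}(x-e_\ell)\le J_r(x)\le J_{r,\ell}(x).
$$

Let $\tau\to\infty$ while the input rate $r'$ tends to $r>0$. For every real $\theta$,

$$
\frac1\tau\log\mathbb E\,e^{\tau\theta D_\ell}=\frac\ell\tau\sum_i\Lambda_{r',\ell}(\theta e^{-i\ell/\tau})\longrightarrow\int_0^\theta\Lambda_{r,\ell}(v)\frac{dv}v .
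$$

The limit is finite and differentiable on $\mathbb R$. Under these conditions, the Gärtner–Ellis theorem [4, Theorem 2.3.6] gives a large deviation principle whose rate function is the Legendre transform of the limit. All limit points of $-\tau^{-1}\log\mathbb P(D>x)$ therefore lie in $[J_r(x-2e_\ell),\,J_r(x+4e_\ell)]$.

Together with Eq 6, this shows that $J_r$ is finite below $d_\infty$. Being convex, it is continuous there. Letting $\ell\to\infty$ gives

$$
-\tau^{-1}\log\mathbb P(D>x)\to J_r(x). \tag{7}
$$

Finally, $\mathbb EX/\ell\in[d(r)-e_\ell,\,d(r)]$. It follows that $D\to d(r)$ in probability, and that $J_r(x)>0$ for $x>d(r)$. With Eq 5, this proves (a), and proves (b) at each fixed $r$. Because we allowed $r'\to r$, the convergence is uniform on compact subsets of $(0,\Gamma)$.

**Matching at low rates:** Let $K^+(x)$ and $K^-(x)$ be the upper and lower limits of $J_r(x)/\log(1/r)$ as $r\to0$. Eqs 6 and 7 give

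$$
\limsup_{\tau\to\infty}\frac{j(x-\eta)}\tau\le K^-(x)\le K^+(x)\le\liminf_{\tau\to\infty}\frac{j(x+\eta)}\tau .
$$

In particular, $K^+(x-2\eta)\le K^-(x)$. The function $K^+$ is finite and convex, hence continuous. So $K^+=K^-$, and $j(x)/\tau$ converges to their common value. The first step shows that $j(\Delta-\eta)\le k-1\le j(\Delta+\eta)$, which proves (c).

By Eqs 5 and 6, the ratio $-\log r_{out}/(\tau\log(1/r))$ is as close to $K$ as we wish, uniformly over all sufficiently large $\tau$ and sufficiently small $r$. So is $J_r(\Delta)/\log(1/r)$. Since $K>0$, the uniformity in (b) extends down to $r=0$. ∎

#### Input/output curve at the switch

Near $g_1$, the relevant inputs arrive at a rate of order $1/\tau$, and $b$ does not average out. Let $u_1,u_2,\dots$ be a Poisson process of rate $\lambda$ on $(0,\infty)$, with independent uniform phases $\varphi_i$. For $\mu>0$ and $\alpha\in\{\tfrac12,1\}$, define

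$$
Z=\sum_i\kappa(\varphi_i)e^{-\mu u_i},\qquad \Phi_\alpha(\lambda,z)=\mathbb E\,(Z-z)_+^\alpha . \tag{8}
$$

When $\kappa$ is constant, $Z/\kappa$ has the generalized Dickman distribution with parameter $\lambda/\mu$ [5]. In the threshold model, $\mu=1$.

**Theorem 3.** *In the threshold model with periodic inhibition, fix $\lambda>0$ and $z\in\mathbb R$. Set $r=\lambda/\tau$ and $1/g=1/g_1-z/(\tau W_*)$. Then*

$$
\lim_{\tau\to\infty}\tau^2r_{out}=\frac{g_*}{Pc_*}\,\lambda\,\Phi_1(\lambda,z),
$$

*where $g_*=W_*/\bar b$ and $c_*=\beta_I\sigma_*|W'(\sigma_*+)|$.*

**Proof:** Add an event at phase $\varphi=P-y/\tau$, and shift its time to 0. Put $Z_\tau=\int_{-\infty}^0e^{t/\tau}h_{\mathcal E}(t)\,dt$. The event is eligible exactly when

$$
g(Z_\tau-z)>\tau\left[W_*-W(\sigma_*e^{\beta_Iy/\tau})\right]+g\tau\left[b_0(\varphi)-b_{\min}\right].
$$

For fixed $y$, the right side tends to $c_*y$. By concavity of $W$, it is always at least $c_*y$.

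For large $\tau$, Eq 3 gives $Z_\tau\le CS$, where $S=\sum_{t_i<0}e^{t_i/\tau}$. The law of $S$ does not depend on $\tau$, and its mean is $\lambda$. Events before $-L\tau$ contribute at most $C\lambda e^{-L}$ to the mean of $Z_\tau$.

With probability tending to one, the later events are more than $\sqrt\tau$ from one another and from 0. Their rescaled ages and phases converge in law to the marked process in Eq 8. Hence $Z_\tau\to Z$ in law. On the same separation event, $n(0-)=o(1/\tau)$, so refractoriness changes the displayed inequality by $o(1)$.

For almost every $y$, the firing probability thus tends to $\mathbb P(g_*(Z-z)>c_*y)$. It is bounded by $\mathbb P(C(S+1)>y)$, which is integrable in $y$. Integrating against $r\,dy/(\tau P)$ proves the result. ∎

The following properties of $\Phi_\alpha$ show how the regimes fit together.

**High rates give the averaged theory:** As $\lambda\to\infty$, $Z/\lambda\to\bar\kappa/\mu$ in mean square. Hence $\lambda^{-\alpha}\Phi_\alpha(\lambda,\lambda x)\to(\bar\kappa/\mu-x)_+^\alpha$. For $\alpha=1$, the fraction of inputs that fire the cell becomes threshold-linear.

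**Low rates give division or a power:** If $z<0$, then $\Phi_\alpha\to|z|^\alpha$ as $\lambda\to0$, so the output is linear in the input. If $\kappa_{\max}>0$ and $(j-1)\kappa_{\max}<z<j\kappa_{\max}$ for an integer $j\ge1$, then

$$
\Phi_\alpha(\lambda,z)\asymp\lambda^j\qquad(\lambda\to0), \tag{9}
$$

in agreement with Eq 4. For the lower bound, place $j$ points near $u=0$ at nearly optimal phases. The rest of the sum tends to zero in probability.

For the upper bound, let $N$ count the points in $(0,L)$, and let $Z'$ be the sum over the others. With $\eta=z-(j-1)\kappa_{\max}$,

$$
(Z-z)_+^\alpha\le\kappa_{\max}^\alpha(N-j+1)_+^\alpha+(Z'-\eta)_+^\alpha .
$$

The first term has mean $O(\lambda^j)$. For $\theta=e^{\mu L}\log(1/\lambda)/\kappa_{\max}$, the exponential formula for Poisson sums gives $\mathbb E\,e^{\theta Z'}\le e^{1/\mu}$. Hence $\mathbb P(Z'>y)\le e^{1/\mu}\lambda^{ye^{\mu L}/\kappa_{\max}}$. For large $L$, the second term also has mean $O(\lambda^j)$.

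**A closed form just past the switch:** In the threshold model, for $0\le z\le\kappa_{\min}$,

$$
\Phi_1(\lambda,z)=\lambda\bar\kappa-z+\frac{z\,e^{-\gamma\lambda}}{(\lambda+1)!}\left(\frac z{\kappa_{\rm geo}}\right)^{\lambda}.
$$

Here $\gamma$ is Euler's constant, $\kappa_{\rm geo}$ is the geometric mean of $\kappa$, and factorials are defined by the gamma function.

To see this, note that the terms of $Z$ form a Poisson process with intensity $\lambda\,\mathbb P(\kappa>x)\,dx/x$. None exceeds $\kappa_{\min}$ with probability $(\kappa_{\min}/\kappa_{\rm geo})^\lambda$. The smaller terms sum to $\kappa_{\min}$ times an independent Dickman variable, whose distribution function on $[0,1]$ is $e^{-\gamma\lambda}x^\lambda/\lambda!$ [5]. Now use $\Phi_1=\mathbb EZ-z+\int_0^z\mathbb P(Z\le y)\,dy$.

### Results for non-instantaneous voltage dynamics

We return to Eq 1, with either form of the gate $a$ and with periodic inhibition. Fix a trial $[0,T]$ and a detection level $V_{th}\in(V_K,V_E)$. Fix an initial state with $V_I\le V(0)<V_{th}-1$ and gates in $(0,1)$. A spike is a passage from below $V_{th}-1$ to above $V_{th}$.

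**Theorem 4.** *Let $p$ be either $g$ or $g_I$, with the other parameters fixed. Suppose that at $p=p_0$ some trial with a single excitatory event contains a spike. Then for every $k\ge2$, there is a nonempty open interval of values $p>p_0$ on which the mean spike count is asymptotic to $c(p)r^k$ as $r\to0$, with $c(p)>0$.*

**Proof:** Since $V'$ is bounded, the spike count is bounded uniformly over inputs. Its mean is $e^{-rT}\sum_ja_jr^j/j!$, where $a_j$ is the integral of the count over $j$ event times in $[0,T]$.

Let $M_j(p)$ be the largest voltage attainable with at most $j$ events. By compactness, it is attained and is continuous in $p$. By continuity in the event times, the first nonzero $a_j$ has the least index with $M_j>V_{th}$.

The variables $a$, $b$ and $s_I$ have positive lower bounds independent of $p$ and of the excitation. For large $p$, we therefore have $V'<0$ whenever $V=V_{th}$, and no spike occurs. So $p_j=\sup\{p:M_j(p)>V_{th}\}$ is finite for each $j\ge1$. It exceeds $p_0$, and $M_j(p_j)=V_{th}$.

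At $p=p_j$, choose $j$ events for which $V(t_1)=V_{th}$ at some $t_1>0$. Adding an event at $t_1-\eta$ changes $V(t_1)$ by

$$
C_m^{-1}g_E\,(1-s_E(t_1-))\,(V_E-V_{th})\,\eta+O(\eta^2),
$$

which is positive for small $\eta$. Thus $M_{j+1}(p_j)>V_{th}$. On an interval immediately above $p_j$ we have $M_j\le V_{th}<M_{j+1}$, so the exponent is $j+1$. ∎

In particular, suppose the uninhibited cell is silent without input and can fire after one event. Taking $p=g_I$ and $p_0=0$ shows that inhibition of suitable strength raises its low-rate output to any prescribed integer power, up to a constant factor. The theorem gives no lower bound on the lengths of these intervals.

### Results for general and multi-compartment models

Put $w=gb$ and $\varepsilon=1/\tau$. Consider any model with globally defined solutions of the form

$$
\mathbf x'=F(\mathbf x,w,s_E,s_I),\qquad w'=\varepsilon\,(g\,b_\infty(V)-w), \tag{10}
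$$

where $F$ is smooth and $V$ is one coordinate of $\mathbf x$. This includes the full, reduced and multi-compartment models of [2]. Inhibitory events occur at multiples of $P$.

The *frozen system* holds $w$ constant. Fix a detection level $V_{th}$, a response window $T_1>0$, and a value $w_*>0$. We make three assumptions, each involving at most one excitatory event.

**(H1) Return to rest.** At $w=w_*$ and $s_E=0$, the frozen system has a linearly stable $P$-periodic solution $\mathbf x_*$ with $V<V_{th}$. For each $\varphi$, the response $\mathbf x^\varphi$ to one event at time $\varphi$, starting from $\mathbf x_*(\varphi)$, converges back to $\mathbf x_*$.

The resting solution and the responses then continue smoothly to nearby $w$. Write $V_*(t;w)$ and $V^\varphi(t;w)$ for their voltages.

**(H2) Nondegenerate threshold.** Let $M(\varphi,w)=\max_{\varphi\le t\le\varphi+T_1}V^\varphi(t;w)$. The maximum of $M(\cdot,w_*)$ equals $V_{th}$. It is attained at a single phase $\varphi_*$ and a single time $t_*$. Near $(\varphi_*,w_*)$, the function $M$ is $C^2$, with $M_{\varphi\varphi}<0$ and $M_w<0$.

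**(H3) Stable inactivation.** Let $B(w)$ be the cycle mean of $b_\infty(V_*(t;w))$. Set $B_*=B(w_*)$ and $g_*=w_*/B_*$. Then $\mu=1-g_*B'(w_*)>0$.

Define $\Phi_\alpha$ by Eq 8, using this $\mu$ and

$$
\kappa(\varphi)=\int_\varphi^\infty\left[b_\infty(V_*(t;w_*))-b_\infty(V^\varphi(t;w_*))\right]dt .
$$

Start a trial at $(\mathbf x_*(0),w_*)$. Call an excitatory event *successful* if $V$ exceeds $V_{th}$ within time $T_1$ after it. Let $R_\tau(u)$ be the mean number of successful events in the cycle containing time $u\tau$, divided by $P$.

**Theorem 5.** *Assume (H1)–(H3). There is a constant $\delta_0$ such that, for every $\lambda>0$ and $\delta\in\mathbb R$, with $r=\lambda/\tau$ and $g=g_*+\delta/\tau$,*

$$
\lim_{u\to\infty}\lim_{\tau\to\infty}\tau^{3/2}R_\tau(u)=\frac2P\sqrt{\frac{2g_*M_w}{M_{\varphi\varphi}}}\ \lambda\,\Phi_{1/2}(\lambda,z),\qquad z=\frac{B_*(\delta-\delta_0)}{\mu g_*}.
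$$

*The derivatives of $M$ are evaluated at $(\varphi_*,w_*)$.*

The proof follows $w$ to first order in $\varepsilon$, and then measures the set of phases at which an event succeeds.

**Separated inputs:** Fix $u>0$, and add an event at phase $\varphi$ of the chosen cycle. Let $N$ be the number of Poisson events before that cycle, and put $\ell=\varepsilon^{-1/4}$. Call the history *good* if:

- $N\le\log(1/\varepsilon)$;
- these events are more than $\ell$ from one another and from time 0;
- no Poisson event lies within $\ell$ of the chosen cycle.

Bad histories have probability $O(\varepsilon\ell)=o(\varepsilon^{1/2})$. By (F3), they contribute $o(\varepsilon^{3/2})$ to $R_\tau(u)$. All estimates below are uniform over good histories and over $\varphi$.

**Linearization:** Let $\hat{\mathbf x}$ equal $\mathbf x_*$ until the first event, and afterwards equal the frozen response to the latest event alone. By (H1) and compactness, responses approach $\mathbf x_*$ exponentially, uniformly in phase. Thus $\hat{\mathbf x}$ solves the frozen system with the actual inputs, apart from jumps of size $O(e^{-c\ell})$ at events.

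The matrix $F_{\mathbf x}$ along $\hat{\mathbf x}$ differs from its resting value by a function with bounded integral between successive events. Since events are $\ell$ apart, Gronwall's inequality makes the linearized flow uniformly exponentially stable.

Write $w=w_*+\varepsilon y$, and work up to the first time at which $|y|=\varepsilon^{-1/8}$. Variation of constants gives

$$
\mathbf x=\hat{\mathbf x}+\varepsilon\xi+O(\varepsilon^{7/4}),\qquad \xi'=F_{\mathbf x}\xi+F_wy,\quad\xi(0)=0,
$$

with coefficients evaluated along $\hat{\mathbf x}$, and $\xi=O(\varepsilon^{-1/8})$.

**Estimate of $w$:** Let $q'=g_*b_\infty(V_*)-w_*$ with $q(0)=0$. The function $q$ is periodic by the choice of $g_*$. Then $Y=y-q$ satisfies

$$
Y'=g_*\big[b_\infty(\hat V)-b_\infty(V_*)\big]+\varepsilon\big[\delta b_\infty(\hat V)+g_*b_\infty'(\hat V)\xi^V-q-Y\big]+O(\varepsilon^{7/4}), \tag{11}
$$

where $\xi^V$ is the voltage coordinate of $\xi$.

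Call a time *quiet* if it is more than $\ell$ after both time 0 and the latest earlier event. During the $\ell/2$ units preceding a quiet time, $Y'=O(\varepsilon^{7/8})$. Exponential stability gives, at quiet times,

$$
\xi=\xi_q+Y\,\partial_w\mathbf x_*+O(\varepsilon^{7/8}). \tag{12}
$$

Here $\xi_q$ and $\partial_w\mathbf x_*$ are the periodic solutions of the resting linearization with forcing $F_wq$ and $F_w$, respectively.

At quiet times, the second bracket in Eq 11 is therefore $p_0(t)+p_1(t)Y+o(1)$, with $p_0$ and $p_1$ periodic. Their means are $\delta B_*+c_0$ and $-\mu$, where $c_0$ is the mean of $g_*b_\infty'(V_*)\xi_q^V-q$.

The other times have total length $O((N+1)\ell)$. Using the same expression there changes the integral of Eq 11 by $O(\varepsilon^{7/8}(N+1)\ell)=o(1)$. The total variation of $Y$ is $O(N+\varepsilon^{-1/8})$. Integration by parts thus replaces $p_0$ and $p_1$ by their means at a further cost $o(1)$. Solving the resulting linear integral equation gives

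$$
Y(t)=g_*\int_0^te^{-\mu\varepsilon(t-s)}\big[b_\infty(\hat V)-b_\infty(V_*)\big]ds+\frac{\delta B_*+c_0}\mu\big(1-e^{-\mu\varepsilon t}\big)+o(1).
$$

Hence $Y=O(1+N)$, and $|y|$ does not reach $\varepsilon^{-1/8}$ before the response window ends. At the added event, $Y$ takes the value

$$
Y_0=\frac{\delta B_*+c_0}\mu(1-e^{-\mu u})-g_*Z_{\tau,u}+o(1),\qquad Z_{\tau,u}=\sum_{i=1}^N\kappa(\varphi_i)e^{-\mu(u-\varepsilon t_i)}, \tag{13}
$$

where $t_i$ and $\varphi_i$ are the times and phases of the earlier events.

**The window of successful phases:** Shift time by whole periods so that the added event occurs at $\varphi$. On $[\varphi,\varphi+T_1]$, Eq 11 gives

$$
y=Y_0+q+g_*\int_\varphi^t\big[b_\infty(V^\varphi)-b_\infty(V_*)\big]ds+o(1).
$$

Eq 12 supplies the initial value of $\xi$. By linearity, the part of $\xi$ proportional to $Y_0$ is $Y_0\,\partial_w\mathbf x^\varphi$. Thus

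$$
V(t)=V^\varphi(t;\,w_*+\varepsilon Y_0)+\varepsilon\zeta(t,\varphi)+o(\varepsilon),
$$

where $\zeta$ is continuous and does not depend on the history, on $\lambda$ or on $\delta$.

By (H2), success requires $|\varphi-\varphi_*|=O(\sqrt{\varepsilon(1+N)})$. In this range the maximizing time tends to $t_*$. With $\zeta_*=\zeta(t_*,\varphi_*)$, we obtain

$$
\max V-V_{th}=\tfrac12M_{\varphi\varphi}(\varphi-\varphi_*)^2+\varepsilon(M_wY_0+\zeta_*)+o(\varepsilon(1+N)).
$$

By Eq 13, the successful phases have total length

$$
2\sqrt{\frac{2\varepsilon g_*M_w}{M_{\varphi\varphi}}}\,(Z_{\tau,u}-z_u)_+^{1/2}+o\big(\sqrt{\varepsilon(1+N)}\big),
$$

where

$$
z_u=\frac{(\delta B_*+c_0)(1-e^{-\mu u})}{\mu g_*}-\frac{\zeta_*}{g_*|M_w|}.
$$

Multiply this length by $\lambda\varepsilon/P$ and take expectations. As $\tau\to\infty$, the sum $Z_{\tau,u}$ converges in law to the part of $Z$ with $u_i<u$. The bound $|Z_{\tau,u}|\le CN$ gives uniform integrability. As $u\to\infty$, that part converges to $Z$ in mean. Also $z_u\to z$, with $\delta_0=(\mu\zeta_*/|M_w|-c_0)/B_*$. ∎

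## Discussion

### Analysis identifies what lies between division and subtraction

In the threshold model, $I_A$ sets how many excitatory events must cooperate to produce a spike, and periodic inhibition can raise that number. The number is the low-rate exponent. When inactivation is slow it is large, and the response below $\Gamma$ is exponentially small. Theorem 2 thus justifies the subtractive description in [2] as a limit, and measures what that description omits.

Theorem 5 shows which details of a cell matter at the switch. Apart from a scale and an offset, they enter only through the single-event inactivation $\kappa$ and the recovery rate $\mu$. The onset is a square root because the best phase is a smooth maximum. In the threshold model the best phase is the end of the cycle, and the onset is linear.

Theorem 5 is conditional on (H1)–(H3), which we have not checked at the published parameter values. We also give no error bound for the limits at $\tau=150$ ms. The order of limits matters in Eq 10. Two nearly simultaneous inputs may fire the cell by ordinary summation. This is negligible in Theorem 5, but it can dominate the higher powers in Eq 9 if $r\to0$ at fixed $\tau$.

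### Relation to previous works

The models, the knee criterion and the averaged threshold are due to Goldwyn et al. [2]. Earlier work showed that synaptic noise can make inhibition divisive [6, 7]. Theorem 1(c) gives an exact criterion of this kind for the present model. Noise is also known to round a threshold into an approximate power law [8, 9].

The principle that a $k$-input coincidence gives a $k$th power is not new. It underlies light-traffic expansions for queues [10] and multiplication by integrate-and-fire cells [11]. The closest neural result that we know is Vidybida's [12], in which the selectivity gain under weak input equals the threshold measured in input impulses. Theorems 1(b) and 4 use this counting principle. The new conclusions concern how inhibition moves the steps, how the exponent matches the slow limit, and the scaling function at the switch.

Shot noise with exponential decay is classical [5, 13], and Brémont [14] recently obtained high-threshold passage times for renewal inputs. In those works the shot noise is the model, whereas Theorem 5 derives it from nonlinear conductance dynamics. Soudry and Meir [15] linearized slow kinetics in general neuron models under sparse stimulation. Rubin, Signerska-Rynkowska and Touboul [16] used a phase-dependent threshold, related to our function $M$, to study spike timing.

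### Implications for modulation of inhibitory effects

The threshold model suggests two experiments. With Poisson excitation and periodic inhibition, the low-rate slope on logarithmic axes should rise in unit steps as A-conductance is added. Replacing the inhibitory train by a Poisson train should restore the uninhibited slope at sufficiently low rates. Both predictions concern rare spikes and would need long recordings. If they hold, a circuit could change the operation that inhibition performs by changing only the regularity of its interneurons.
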